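# The Communication Complexity of Federated Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communication rounds are needed to sample from a strongly log-concave posterior whose likelihood is split among clients. Let the local losses be $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$, and let $\lambda\le\infty$ be the strength of the prior that ties the local models together. With polynomially many local queries, the answer in high dimension is $\Theta\big(\sqrt{\min\{L,\lambda\}/\mu}\,\log d\big)$. The lower bound holds for all randomized protocols, even when the mode is known. For $\lambda\le L$, we attain it with one vector per client per round, using only black-box local samples and no smoothness. We also show that the number of local samples, unlike the number of proximal steps in optimization, admits no square-root speed-up. Our sampler matches this second bound up to a logarithm.

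## 1 Introduction

Bayesian federated learning asks for samples from a posterior that no single machine can evaluate. Client $i$ holds a negative log-likelihood $f_i$, which includes its share of the prior, and communication is the scarce resource. When all clients use one model, the target is

$$\pi(z)\propto\exp\Big(-\sum_{i=1}^n f_i(z)\Big),\qquad z\in\mathbb R^d. \tag{1}$$

One model can be a poor fit for heterogeneous clients. The usual remedy is hierarchical: each client has a model $x_i\sim\mathcal N(\theta,\lambda^{-1}I)$, with a flat prior on the center $\theta$. Integrating out $\theta$ gives

$$\pi(x)\propto\exp\Big(-\sum_{i=1}^n f_i(x_i)-\frac\lambda2\sum_{i=1}^n|x_i-\bar x|^2\Big),\qquad x\in\mathbb R^{nd}, \tag{2}$$

where $\bar x$ is the average of the $x_i$. We regard (1) as the case $\lambda=\infty$.

The mode of (2) solves the personalized objective of Hanzely and Richtárik [1]. Hanzely, Hanzely, Horváth and Richtárik [2] showed that the communication needed to find it is governed by the *smaller* of $L$ and $\lambda$. Their lower bound threads a chain alternately through the local losses and the penalty. Their algorithms treat the stiffer of these two terms exactly and accelerate on the other.

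For sampling, there are federated methods based on Gibbs, Langevin and Hamiltonian dynamics [3–6]. To our knowledge, the optimal number of rounds was not known for either (1) or (2). We determine it by carrying both halves of the idea in [2] over to sampling.

## 2 Contributions

Write $\kappa=\min\{L,\lambda\}/\mu$.

- We prove a *lower bound on communication*. Every randomized protocol with polynomially many local queries needs $\Omega(\sqrt\kappa\log d)$ rounds to reach constant total variation error. Messages are unrestricted, there is no span assumption, and the mode is given for free.

- We prove a *lower bound on local sampling*. The sampling counterpart of a proximal step is a draw from the local likelihood times an isotropic Gaussian. Each client needs $\Omega(\kappa)$ such draws on average, even with unlimited communication. In optimization, $\tilde O(\sqrt\kappa)$ proximal steps suffice [2].

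- We introduce the *Rotating Gibbs Sampler* (`RGS`). It reaches error $\varepsilon$ in $O\big(\sqrt{\lambda/\mu}\log\frac{nd\lambda}{\mu\varepsilon}\big)$ rounds, with $O\big(\frac\lambda\mu\log\frac{nd\lambda}{\mu\varepsilon}\big)$ draws per client. It has no discretization bias and no Metropolis step, and it allows nonsmooth losses and hard constraints.

- For $\lambda\ge L$, a *batched variant* (`B-RGS`) needs $O\big(\sqrt{L/\mu}\log\frac{ndL}{\mu\varepsilon}\big)$ rounds. Thus **the optimal round complexity is $\Theta(\sqrt\kappa\log d)$ in both regimes**, including the classical target (1).

| Algorithm | Local oracle | Vectors per client per round | Optimal rounds | Optimal local calls |
|---|---|---|---|---|
| Gibbs [3, 7, 8] | Sampling | 1 | no | if $\lambda\le L$ |
| `RGS` | Sampling | 1 | if $\lambda\le L$ | if $\lambda\le L$ |
| `B-RGS` | Gradient | polynomially many | if $\lambda\ge L$ | not claimed |

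*Table 1: Samplers for (2). Optimality is up to a universal constant for rounds, and up to a logarithm for local calls.*

**Optimality.** The bounds match when $n,\mu,L,\lambda$ are fixed, $\varepsilon=1/10$, and $d$ is sufficiently large. For $\lambda\gg L$ we settle the number of rounds only. We do not determine the optimal message size or local cost in that regime.

## 3 Lower complexity bounds

We first specify the problems, oracles and protocols.

**Assumption 3.1.** We have $n\ge2$ and $4\le\kappa<\infty$. Each $f_i$ is closed and $\mu$-strongly convex, has a domain with nonempty interior, and is minimized at $0$. If $L<\infty$, each $f_i$ is also $L$-smooth.

The condition on the minimizers amounts to knowing the mode of $\pi$. Indeed, one can translate by the mode and redistribute the resulting linear terms among the $f_i$. As in [9], this removes the cost of optimization from the problem.

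Client $i$ has two oracles.

- The *gradient oracle* returns $f_i(y)$ and $\nabla f_i(y)$, where these exist.
- The *sampling oracle* takes any $y\in\mathbb R^d$ and $h>0$, and returns an independent draw from
$$R_i(y,h)\propto\exp\big(-f_i(x)-|x-y|^2/(2h)\big).$$
This is the restricted Gaussian oracle of [7].

A *protocol* knows $n,d,\mu,L,\lambda$ and has a shared random seed. It alternates between local phases and communication rounds. In a local phase, each client queries its own oracles adaptively. In a round, all information held by any client may be passed to every client. The protocol is *accurate* if its output is within total variation $1/10$ of $\pi$ on every instance satisfying Assumption 3.1.

### 3.1 Lower bound on the communication

**Theorem 3.2.** There is a universal $c>0$ with the following property. Fix $n,\mu,L,\lambda$ and $C>0$, and let $d$ be sufficiently large. Consider an accurate protocol that makes at most $d^C$ expected oracle calls, of either kind, on every instance. On some instance it uses at least $c\sqrt\kappa\log d$ rounds in expectation.

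The proof places a randomly rotated version of the chain from [2] on the spherical shell where the posterior has its mass. Near the mode, the losses reveal nothing about the chain.

### 3.2 Lower bound on the local computation

**Theorem 3.3.** There is a universal $c>0$ with the following property. Fix $n,\mu,L,\lambda$ and let $d$ be sufficiently large. Every accurate protocol that uses only the sampling oracle makes, on some instance, at least $c\,n\kappa$ calls in total in expectation.

In the hard instance, draws with small $h$ carry little information, while draws with large $h$ miss the region that matters. A round-optimal protocol using this oracle must therefore average $\Omega(\sqrt\kappa/\log d)$ calls per client per round. In this sense, local steps are necessary.

## 4 Optimal algorithms

As in [2], the algorithm depends on which of $L$ and $\lambda$ is larger.

### 4.1 The Rotating Gibbs Sampler (`RGS`)

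Let $\lambda<\infty$. The unaccelerated method repeats the following one-round update.

**Sweep.** Each client draws $x_i\sim R_i(\theta,1/\lambda)$. The server then draws and broadcasts $\theta\sim\mathcal N(\bar x,(n\lambda)^{-1}I)$.

Sweeps move $\theta$ like a random walk. To obtain persistent motion, we give each client a velocity $Z_i\in\mathbb R^d$. Fix an integer $K\geq1$ and put $\delta=\pi/(6K)$. In angles, $\pi$ denotes the usual constant.

**Local update at angle $\varphi$.** Each client performs

$$y_i=\theta+\frac{\sin\varphi}{\sqrt\lambda}Z_i,\qquad x_i\sim R_i\Big(y_i,\frac{\cos^2\varphi}{\lambda}\Big),\qquad Z_i\leftarrow\cos\delta\,Z_i+\sin\delta\,\frac{\sqrt\lambda\,(x_i-y_i)}{\cos\varphi}.$$

**Step with parameter $K$.**

1. Perform local updates at the angles $0,\delta,\dots,(K-1)\delta$.
2. Communicate to obtain the average $\bar Z$. Set $\theta\leftarrow\theta+\bar Z/\sqrt\lambda$ and $Z_i\leftarrow2\bar Z-Z_i$.
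3. Perform local updates at the angles $-K\delta,\dots,-\delta$.

Each local update is an exact Gibbs update in a slowly rotating coordinate system. When $f_i=0$, the local updates of one step retain a fraction $\cos^{2K}\delta=1-\Theta(1/K)$ of the velocity. Thus $K$ local samples per round buy about $K$ rounds of momentum.

> **Algorithm 1 (`RGS`).** Set $\theta=0$ and perform one sweep. Repeat the following *cycle* $t$ times.
>
> 1. Let $s$ run downward through the powers of $4$, from the least one that is at least $\max\{16,\lambda/\mu\}$, to $16$. For each $s$, perform a *stage*:
>    - Set $m=24s$ and $K=\lceil\sqrt m\,\rceil$.
>    - Draw $N=|\mathrm{Bin}(2m,\tfrac12)-m|$ and fresh $Z_i\sim\mathcal N(0,I)$, independently.
>    - Perform $N$ steps with parameter $K$.
> 2. Perform $16$ sweeps.
>
> Each client outputs $x_i\sim R_i(\theta,1/\lambda)$.

**Theorem 4.1.** For any $L\le\infty$ and finite $\lambda$, the output of `RGS` satisfies

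$$\mathrm{KL}(\mathrm{Law}(x)\,\|\,\pi)\le\Big(\frac{401}{402}\Big)^t\,\frac{nd\lambda}{\mu}.$$

In expectation, a cycle uses $O(\sqrt{\lambda/\mu})$ rounds and $O(\lambda/\mu)$ sampling calls per client. Each client sends and receives one vector per round.

By Pinsker's inequality, $t=O(\log\frac{nd\lambda}{\mu\varepsilon})$ gives total variation error $\varepsilon$. For $\lambda\le L$, the same run therefore matches both Theorem 3.2 and, up to a logarithm, Theorem 3.3. We have not optimized the constants.

**Remark 4.2.** The local samples need not be exact. If each call is answered within total variation $\eta$, couple the exact and inexact runs until their first disagreement. The additional error is at most $\eta$ times the expected number of calls.

### 4.2 Beyond weak coupling: batched `RGS` (`B-RGS`)

For $\lambda\ge L$, we remove the stiffness of the penalty instead. Let $f(x)=\sum_if_i(x_i)$, and let $J$ be the orthogonal projection onto $\mathcal C=\{x:x_1=\dots=x_n\}$. Define

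$$M=J+\sqrt{L/\lambda}\,(I-J),\qquad G(u)=f(Mu)+\tfrac L2|(I-J)u|^2. \tag{3}$$

The function $G$ is $2L$-smooth, $\mu$-strongly convex and minimized at $0$. If $u$ has density proportional to $e^{-G}$, then $Mu\sim\pi$. This remains true for $\lambda=\infty$. Any batch of gradients of $G$ can be evaluated in one round.

`B-RGS` applies the one-client version of `RGS` to $G$ with a very small step size. It replaces each sampling call by a noisy gradient step and computes the whole trajectory by fixed-point iteration. Appendix D.3 gives the details.

**Theorem 4.3.** Let $L\le\lambda\le\infty$ and $0<\varepsilon\le1/2$. Then `B-RGS` reaches total variation error $\varepsilon$ in $O\big(\sqrt\kappa\log(nd\kappa/\varepsilon)\big)$ expected rounds, with $\mathrm{poly}(n,d,\kappa,1/\varepsilon)$ gradient calls per round.

A centralized algorithm that queries $\sum_if_i$ in parallel batches is a protocol for (1). Theorem 3.2 and Proposition D.7 therefore also settle the parallel complexity of sampling.

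**Corollary 4.4.** Fix $\kappa\ge4$ and let $d$ be sufficiently large. Consider smooth, strongly convex potentials on $\mathbb R^d$ with condition number $\kappa$ and known minimizer. With polynomially many first-order queries, $\Theta(\sqrt\kappa\log d)$ adaptive batches are necessary and sufficient, in expectation, for total variation error $1/10$.

---

# Appendix

## A Notation and standard facts

| Symbol | Meaning |
|---|---|
| $\gamma$ | Standard Gaussian law |
| $\lvert X\rvert$ | Euclidean norm |
| $\lVert X\rVert$, $\langle X,Y\rangle$ | $(\mathbb E\lvert X\rvert^2)^{1/2}$ and $\mathbb E[X\cdot Y]$, for random vectors |
| $W_2$ | Quadratic Wasserstein distance |
| $I_1,I_2$ | The first $\lfloor n/2\rfloor$ clients and the others, of sizes $n_1,n_2\ge n/3$ |
| $\ell$ | $\min\{L-3\mu,\lambda\}$, so that $\ell/\mu\ge\kappa/4\ge1$ |
| $\chi$ | A fixed smooth function into $[0,1]$, equal to $1$ on $[\frac12,2]$ and to $0$ outside $(\frac14,3)$ |

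An $\alpha$-strongly log-concave law $\nu$ on a $p$-dimensional Euclidean space satisfies Talagrand's inequality, the log-Sobolev inequality and a moment bound:

$$W_2^2(\rho,\nu)\le\tfrac2\alpha\mathrm{KL}(\rho\|\nu), \tag{T}$$

$$\mathrm{KL}(\rho\|\nu)\le\tfrac1{2\alpha}\mathbb E_\rho\big|\nabla\log\tfrac{d\rho}{d\nu}\big|^2, \tag{LS}$$

$$\mathbb E_\nu|x-\operatorname{mode}(\nu)|^2\le p/\alpha. \tag{M}$$

Its convolution with $\gamma$ is $(1+1/\alpha)^{-1}$-strongly log-concave.

Suppose also that its potential $U$ is $\beta$-smooth. The quadratic upper and lower bounds on $U$ at a point $y$ give

$$\mathrm{KL}(\mathcal N(y,I/\beta)\|\nu)\le|\nabla U(y)|^2/(2\alpha)+\tfrac p2\log(\beta/\alpha). \tag{4}$$

By [10], $k$ unadjusted Langevin steps of size $\eta\le\alpha/(4\beta^2)$ reduce a divergence $H_0$ to at most

$$e^{-\alpha\eta k}H_0+8\eta p\beta^2/\alpha. \tag{5}$$

In Appendices B and C, asymptotic notation refers to $d\to\infty$ with $n,\mu,L,\lambda$ fixed. For $\lambda=\infty$, the targets live on $\mathcal C$.

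## B Proof of Theorem 3.2

**The instance.** Let $T=\lfloor\sqrt{\ell/\mu}\,\log d/1400\rfloor$. Let $u_1,\dots,u_T$ be a uniformly random orthonormal family in $\mathbb R^d$. Define an even convex function $\psi$ by $\psi(0)=0$ and

$$\psi'(t)=\min\{(t-d^{0.1})_+,\,d^{0.45}\},\qquad t\ge0.$$

For $1\le j<T$, *link $j$* is the function $\frac\ell2\psi(u_j\cdot x-u_{j+1}\cdot x)$. Define $g_i$ as follows:

- For $i\in I_1$, it is $-d^{0.4}\,u_1\cdot x$ plus the sum of the even links.
- For $i\in I_2$, it is the sum of the odd links.

Each $g_i$ is convex, $\ell$-smooth and $o(\sqrt d)$-Lipschitz, with $g_i(0)=0$.

Let $\pi_0$ be the Gaussian target with all losses equal to $\mu|x|^2$. Under $\pi_0$, each $x_i$ is $\mathcal N(0,\sigma^2I)$, where $\sigma$ does not depend on $d$. Set

$$f_i(x)=\mu|x|^2+\chi\big(|x|/(\sigma\sqrt d)\big)\,g_i(x).$$

The cutoff has gradient $O(d^{-1/2})$ and Hessian $O(d^{-1})$, and $g_i=o(d)$ on its support. Hence $\nabla^2f_i=2\mu I+\chi\nabla^2g_i+o(1)$, uniformly almost everywhere. For large $d$, the loss $f_i$ is thus $\mu$-strongly convex and $(3\mu+\ell)$-smooth. Since $\nabla f_i(0)=0$, Assumption 3.1 holds. Moreover, $f_i-\mu|\cdot|^2$ is $o(\sqrt d)$-Lipschitz.

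**Lemma B.1.** For every choice of the $u_j$, the event
$$\mathcal E=\{|x_1|\le3\sigma\sqrt d,\ \ u_T\cdot x_1\ge d^{0.3}\}$$
has $\pi$-probability $1-o(1)$.

*Proof.* Let $\pi'$ be the target obtained by replacing the cutoff with $1$. By (T) and (LS), both $\pi$ and $\pi'$ are within $W_2$-distance $o(\sqrt d)$ of $\pi_0$. Both therefore give probability $1-o(1)$ to the set where $|x_i|/(\sigma\sqrt d)\in[\frac12,2]$ for all $i$. Their densities are proportional on this set, so their total variation distance is $o(1)$.

Under $\pi'$, the coordinates $(u_j\cdot x_i)_{i,j}$ are independent of the remaining ones. Let $U$ be their potential. Let $U_0$ be the quadratic obtained from $U$ by replacing $\psi(t)$ with $t^2/2$.

The minimizer of $U_0$ is the same for all clients in a group. Order its $2T$ values by (group, coordinate) as
$$(1,1),(2,1),(2,2),(1,2),(1,3),(2,3),\dots$$
They minimize

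$$\tfrac12\sum_pm_pv_p^2+\tfrac12\sum_pc_p(v_p-v_{p+1})^2-n_1d^{0.4}v_1.$$

Here $2\mu\le m_p\le m:=2\mu n$. For odd $p$, we have $c_p=\lambda n_1n_2/n\ge n\ell/6$, where an infinite value forces equality of the neighbors. For even $p$, we have $n\ell/6\le c_p\le c:=n\ell/2$.

Eliminating the variables from the right gives

$$Y_{2T}=m_{2T},\qquad Y_p=m_p+\big(c_p^{-1}+Y_{p+1}^{-1}\big)^{-1},\qquad v_1=\frac{n_1d^{0.4}}{Y_1},\qquad v_{p+1}=\frac{v_p}{1+Y_{p+1}/c_p}.$$

The number $Y=2m+\sqrt{2mc}$ satisfies $(c^{-1}+Y^{-1})^{-1}\le\sqrt{2mc}$. By downward induction, $Y_p\le Y-m$ for even $p$, and $Y_p\le Y$ for odd $p$. Hence $Y_{p+1}/c_p\le33\sqrt{\mu/\ell}$ and $v_1=\Theta(d^{0.4})$. For large $d$ and all $p$,

$$v_1\ge v_p\ge v_1e^{-66T\sqrt{\mu/\ell}}\ge d^{0.35}.$$

Since $|\psi'(t)-t|\le d^{0.1}$ for $|t|\le d^{0.45}$, the gradient of $U$ at this minimizer is $O(d^{0.1}\sqrt T)$. By strong convexity and (M), the coordinates under $\pi'$ lie within root-mean-square distance $O(d^{0.1}\sqrt T)$ of it. Markov's inequality finishes the proof. $\square$

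**Reduction to gradient queries.** Suppose an accurate protocol uses at most $(T-3)/10$ expected rounds on all these instances. Stop it if it exceeds $T-3$ rounds or $10d^C$ calls. This increases its error by at most $1/5$.

Next, simulate each sampling call locally. The potential of $R_i(y,h)$ has condition number $O(1)$, and its gradient at the known point $y/(1+2\mu h)$ is $o(\sqrt d)$. By (4) and (5), polynomially many gradient calls give total variation error $d^{-C-1}$, uniformly in $y$ and $h$. We obtain a protocol with at most $T-3$ rounds, polynomially many gradient calls, and error at most $3/10+o(1)$.

**Each round reveals at most one direction.** Number the local phases $t=0,\dots,T-3$. Consider a modified run in which the oracles in phase $t$ omit all links $j>t+1$.

By induction, all information at the start of phase $t$ is determined by the seed and $u_1,\dots,u_{t+1}$. During that phase there are two cases.

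- A client that owns link $t+1$ makes queries determined by the seed and $u_1,\dots,u_{t+2}$. Its omitted links involve only $u_j$ with $j\ge t+3$.
- Any other client makes queries determined by the seed and $u_1,\dots,u_{t+1}$. Its omitted links involve only $u_j$ with $j\ge t+2$.

Condition on the variables that determine a query $q$. Each $u_j$ in an omitted link of that client is then uniform on the unit sphere of a subspace of dimension at least $d-T$. If $|q|\le3\sigma\sqrt d$, spherical concentration gives $|u_j\cdot q|\le d^{0.1}/4$, except with probability $e^{-\Omega(d^{0.2})}$. In that event the omitted links vanish near $q$. If $|q|>3\sigma\sqrt d$, the cutoff removes them anyway.

By a union bound, the modified and true runs agree with probability $1-o(1)$. The modified output is determined by the seed and $u_1,\dots,u_{T-1}$. The same concentration bound shows that it lies in $\mathcal E$ with probability $o(1)$.

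For some choice of the $u_j$, Lemma B.1 now gives error $1-o(1)$, a contradiction. Finally, $(T-3)/10\ge c\sqrt\kappa\log d$ for a universal $c>0$ and all large $d$. $\square$

## C Proof of Theorem 3.3

**The instances.** Write $x=(t,w)\in\mathbb R\times\mathbb R^{d-1}$. Begin with the Gaussian target whose losses are $\mu|x|^2$ on $I_1$ and $\mu|x|^2+\frac\ell2|w|^2$ on $I_2$.

For $i\in I_1$, we then have $w_i\sim\mathcal N(0,\sigma^2I)$, with $\sigma$ independent of $d$ and $\sigma^2\le3/\ell$. To see this, note that one client in $I_2$ already gives each $w$-coordinate of $\theta$ precision at least $\ell\lambda/(\ell+\lambda)\ge\ell/2$. Passing from $\theta$ to $w_i$ adds variance at most $1/\lambda\le1/\ell$.

Put $b=2\sqrt{2\mu n}/n_1$, so that $b^2\le72\mu/n$. For a hidden sign $\omega\in\{\pm1\}$, add the following term to each loss in $I_1$:

$$\omega b\,g(x),\qquad g(t,w)=d^{1/4}\tanh(t/d^{1/4})\;\chi\big(|w|/(\sigma\sqrt d)\big).$$

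Uniformly, $|g|\le d^{1/4}$, $|\nabla g|\le1+o(1)$ and $\nabla^2g=o(1)$. Also, $g$ vanishes near $0$. Both instances thus satisfy Assumption 3.1 for large $d$.

**The two targets are far apart.** Under the Gaussian target, $(t_i)_i$ is independent of $(w_i)_i$, and its law does not depend on $d$. The weight $\exp(-\omega b\sum_{I_1}g(x_i))$ converges in probability to $\exp(-\omega b\sum_{I_1}t_i)$ and is dominated by $\exp(b\sum_i|t_i|)$. Under the perturbed target, the law of $\bar t$ therefore converges to

$$\mathcal N\Big(-\frac{\omega bn_1}{2\mu n},\ \frac1{2\mu n}\Big).$$

The mean is two standard deviations from zero. So the two targets are at total variation distance at least $0.94$ for large $d$. The outputs of an accurate protocol on the two instances are then at distance more than $1/2$.

**One call carries little information.** Calls by clients in $I_2$ do not depend on $\omega$. Consider a call $(y,h)$ by a client in $I_1$, with answer laws $R^\pm$, and put $\alpha=\mu+1/h$. By (LS),

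$$\mathrm{KL}(R^+\|R^-)\le\frac{5b^2}{2\alpha}\,R^+\big(|w|\le3\sigma\sqrt d\big).$$

If $1/\alpha\le100/\ell$, this is at most $250b^2/\ell$.

Otherwise, the unperturbed Gaussian answer has coordinate variance at least $1/(2\alpha)\ge16\sigma^2$. Whatever its mean, it gives the displayed event probability at most $\Pr(\chi^2_{d-1}\le9d/16)=e^{-\Omega(d)}$. The perturbation multiplies probabilities by at most $e^{2bd^{1/4}}$. Since $\alpha\ge\mu$, the bound $250b^2/\ell$ holds in this case too, for large $d$.

By the chain rule, the divergence between the two transcripts is at most $250b^2/\ell$ times the expected number of calls under $\omega=1$. By Pinsker's inequality, this divergence is at least $1/2$. The expected number of calls is therefore at least $\ell/(500b^2)\ge c\,n\kappa$. $\square$

## D Proofs for Section 4

### D.1 Towards the proof of Theorem 4.1

Sections D.1 and D.2 also apply when $n=1$. Rescale the variables by $\sqrt\lambda$, so that the penalty has weight $1$ and $f$ is $(\mu/\lambda)$-strongly convex. Identify $\theta$ with $(\theta,\dots,\theta)\in\mathcal C$, and let $R(y,h)$ be the product of the local oracle laws. On $\mathcal C\times\mathbb R^{nd}$, define

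$$\Pi(\theta,x)\propto\exp\big(-f(x)-\tfrac12|x-\theta|^2\big).$$

Its $x$-marginal is $\pi$. Its $\theta$-marginal, denoted $\varpi$, is $(1+\lambda/\mu)^{-1}$-strongly log-concave.

Write $H(\rho)=\mathrm{KL}(\rho\|\varpi)$. We use a version of the shifted divergences of [12, 13]:

$$\Psi_s(\rho)=\inf_\nu\Big\{H(\nu)+\frac{W_2^2(\rho,\nu)}{2s}\Big\},\qquad\Psi_0=H.$$

Each $\Psi_s$ is convex under mixtures. We will show that a stage passes from $\Psi_{4s}$ to $\Psi_s$, at a cost proportional to the entropy it dissipates.

Let $(\theta,x)\sim\Pi$ and $\zeta\sim\gamma$ be independent, and put

$$Z_\varphi=\sin\varphi\,(x-\theta)+\cos\varphi\,\zeta,\qquad V_\varphi=\cos\varphi\,(x-\theta)-\sin\varphi\,\zeta.$$

Let $\Lambda_\varphi$ be the law of $(\theta,Z_\varphi)$. Its $\theta$-marginal is $\varpi$, and $\Lambda_0=\varpi\otimes\gamma$. Let $\mathcal V_\varphi(\theta,Z)$ be the conditional law of $V_\varphi$ given $(\theta,Z_\varphi)=(\theta,Z)$.

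**Lemma D.1 (invariance).**

(a) The local update at angle $\varphi$ maps $\Lambda_\varphi$ to $\Lambda_{\varphi+\delta}$.

(b) The communication update maps $\Lambda_{\pi/6}$ to $\Lambda_{-\pi/6}$.

(c) Start part 3 of a step from $\Lambda_{-\pi/6}$. Reverse its sequence of velocities and negate them. Jointly with $\theta$, the result has the law of part 1 started from $\Lambda_0$.

*Proof.* The triple $(\theta,Z_\varphi,V_\varphi)$ has density proportional to

$$\exp\big(-f(\theta+\sin\varphi\,Z+\cos\varphi\,V)-\tfrac12|Z|^2-\tfrac12|V|^2\big). \tag{6}$$

Thus $\mathcal V_\varphi(\theta,Z)$ is $1$-strongly log-concave. It is the law of $(x-y)/\cos\varphi$, where $y=\theta+\sin\varphi\,Z$ and $x\sim R(y,\cos^2\varphi)$. Since $Z_{\varphi+\delta}=\cos\delta\,Z_\varphi+\sin\delta\,V_\varphi$, part (a) follows.

By (6), the laws $\Lambda_{\pm\pi/6}$ have densities $w(\theta\pm Z/2)e^{-|Z|^2/2}$, for the same function $w$. The communication update is $(\theta',Z')=(\theta+JZ,(2J-I)Z)$. It preserves volume and $|Z|$, and it satisfies $\theta'-Z'/2=\theta+Z/2$. This proves (b).

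Both sequences in (c) are Markov given $\theta$, so it suffices to compare consecutive pairs. Replacing $\zeta$ by $-\zeta$ shows that $(\theta,-Z_{-\varphi},-Z_{-\varphi-\delta})$ has the law of $(\theta,Z_\varphi,Z_{\varphi+\delta})$. $\square$

**Lemma D.2 (firm nonexpansiveness).** An optimal coupling of $x\sim R(y,h)$ and $x'\sim R(y',h)$ satisfies
$$\mathbb E|x-x'|^2\le(y-y')\cdot\mathbb E(x-x').$$
In particular, $\|x-x'\|\le|y-y'|$.

*Proof.* The log-density ratio is affine, so the two KL divergences sum to $(y-y')\cdot\mathbb E(x-x')/h$. Apply (T) in both directions and average. $\square$

**Lemma D.3 (one sweep).** If a sweep maps $\rho$ to $\rho'$, then $\Psi_s(\rho')\le\Psi_{s+1}(\rho)$ for all $s\ge0$.

*Proof.* Fix $\nu$, and couple $\theta\sim\rho$ with $\tilde\theta\sim\nu$ at distance $W=W_2(\rho,\nu)$. By Lemma D.2, their local samples can be coupled so that $\|x-\tilde x\|\le W$. Let $\zeta$ be an independent standard Gaussian on $\mathcal C$, and set

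$$\theta'=Jx+\zeta,\qquad\tilde\theta'=J\tilde x+\zeta+\alpha J(x-\tilde x).$$

Data processing, the chain rule and convexity give $H(\mathrm{Law}\,\tilde\theta')\le H(\nu)+\alpha^2W^2/2$. Also, $\|\theta'-\tilde\theta'\|\le(1-\alpha)W$. Take $\alpha=1/(s+1)$ and minimize over $\nu$. $\square$

We next need to control a step backward in time, where the transitions need not be exact. Call a random sequence $(\theta,Y_0,\dots,Y_K)$ a *$B$-approximate half-step* if $Y_{j+1}=\cos\delta\,Y_j+\sin\delta\,V_j$ and

$$\sum_{j<K}\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(V_j\mid\theta,Y_0,\dots,Y_j)\,\big\|\,\mathcal V_{j\delta}(\theta,Y_j)\big)\le B.$$

Its *endpoint* is $\theta+JY_K$. Part 1 of a step is an *exact* half-step, meaning that $B=0$.

**Lemma D.4 (comparison).** Take a $B$-approximate half-step and any square-integrable coupling of $(\theta,Y_0)$ with a pair $(\tilde\theta,\tilde Y_0)$. Put
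$$\xi=\theta-\tilde\theta,\qquad\Delta_0=Y_0-\tilde Y_0,\qquad b=\sqrt{B/K},\qquad r=\cos^K\delta.$$
An exact half-step from $(\tilde\theta,\tilde Y_0)$ can be coupled to it so that the mean squared distance between their endpoints is at most

$$\|\xi\|^2+2r\langle\xi,\Delta_0\rangle+8\|\Delta_0\|^2+2b\|\xi\|+8b^2.$$

*Proof.* At time $j$, conditionally on the whole past, draw three variables:

1. Draw $V_j$ from its prescribed law given $(\theta,Y_0,\dots,Y_j)$.
2. Couple it optimally to $\hat V_j\sim\mathcal V_{j\delta}(\theta,Y_j)$.
3. Couple $\hat V_j$ to $\tilde V_j\sim\mathcal V_{j\delta}(\tilde\theta,\tilde Y_j)$ using Lemma D.2.

Put $e_j=V_j-\hat V_j$, $U_j=\hat V_j-\tilde V_j$ and $\Delta_j=Y_j-\tilde Y_j$. By (T), $\sum_j\|e_j\|^2\le2B$. Hence $\sin\delta\sum_j\|e_j\|\le\delta\sqrt{2BK}\le b$. Lemma D.2 gives

$$\langle\xi+\sin(j\delta)\Delta_j+\cos(j\delta)U_j,\ U_j\rangle\le0. \tag{7}$$

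Set $a=\|\Delta_0\|+b$ and $u=\sin\delta\sum_j\|U_j\|$. Then $\|\Delta_j\|\le a+u$ for all $j$, and

$$\Delta_K=r\Delta_0+\sin\delta\sum_{j<K}w_j(U_j+e_j),\qquad w_j=\cos^{K-1-j}\delta.$$

Since $\cos^k\delta\ge\cos(k\delta)$ for $k\le K$, the numbers $r$, $w_j$ and $\cos(j\delta)$ all lie in $[\sqrt3/2,1]$. Also, $0\le\sin(j\delta)\le1/2$. By Cauchy–Schwarz, $\sin\delta\sum_j\|U_j\|^2\ge6u^2/\pi$. Combining these facts with (7) gives

$$\langle\xi,\Delta_K\rangle\le r\langle\xi,\Delta_0\rangle+b\|\xi\|+\tfrac12(a+u)u-\tfrac9{2\pi}u^2.$$

The endpoints differ by $J(\xi+\Delta_K)$. Using $9/\pi\ge11/4$, we obtain

$$\|\xi+\Delta_K\|^2\le\|\xi\|^2+2r\langle\xi,\Delta_0\rangle+2b\|\xi\|+a^2+3au-\tfrac34u^2.$$

The last three terms sum to at most $4a^2\le8\|\Delta_0\|^2+8b^2$. $\square$

Now run steps with parameter $K$ indefinitely, starting from $(\theta^0,Z^0)\sim\rho_0\otimes\gamma$ with $H(\rho_0)<\infty$. Let $(\theta^k,Z^k)$ be the state after $k$ steps, and let $\rho_k$ be the law of $\theta^k$. Define

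$$E_k=\mathrm{KL}(\mathrm{Law}(\theta^k,Z^k)\|\Lambda_0),\qquad D_k=H(\rho_0)-H(\rho_k),\qquad B_k=E_{k-1}-E_k.$$

Set $B_0=0$ and $\rho_{-1}=\rho_1$. By Lemma D.1 and data processing, $E_k$ is nonincreasing, and $H(\rho_k)\le E_k\le E_0=H(\rho_0)$.

**Lemma D.5 (three consecutive steps).** For $k\ge0$ and $s\ge16$,

$$\tfrac14\Psi_s(\rho_{k-1})+\tfrac12\Psi_s(\rho_k)+\tfrac14\Psi_s(\rho_{k+1})\le\Psi_{s+1/8}(\rho_k)+\frac{4D_k}s+\frac{B_k}{2K}.$$

*Proof.* The law $\rho_{k+1}$ is the endpoint law of an exact half-step from $(\theta^k,Z^k)$. We claim that $\rho_{k-1}$ is the endpoint law of a $B_k$-approximate half-step from $(\theta^k,-Z^k)$.

For $k=0$, this follows from the symmetry of $\gamma$. For $k\ge1$, reverse and negate the velocities in part 3 of step $k$. The communication update preserves $JZ$, so the endpoint of this sequence is $\theta^{k-1}$.

The path in part 3 has the same forward transitions as the path started from $\Lambda_{-\pi/6}$. Its divergence from that path is therefore at most $E_{k-1}$. Apply the chain rule in reverse order, using Lemma D.1(c). The first term is $E_k$, so the conditional terms sum to at most $B_k$. This proves the claim.

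Fix $\nu$ with $H(\nu)<\infty$. Couple $\theta^k$ optimally to $\tilde\theta\sim\nu$, and put $\xi=\theta^k-\tilde\theta$ and $W=\|\xi\|$. Given $\theta^k$, and independently of $\tilde\theta$, couple $Z^k$ optimally to $\zeta\sim\gamma$. Then $\zeta$ is independent of $(\theta^k,\tilde\theta)$. By (T),

$$\|Z^k-\zeta\|^2\le2(E_k-H(\rho_k))\le2D_k.$$

Start two exact half-steps from $(\tilde\theta,\pm\zeta+\alpha\xi)$, and let $\nu^\pm$ be their endpoint laws. Each starting law has divergence at most $H(\nu)+\alpha^2W^2/2$ from $\Lambda_0$. By Lemma D.1, the same bound holds for $H(\nu^\pm)$.

Apply Lemma D.4 to each sign, with $\Delta_0^\pm=\pm(Z^k-\zeta)-\alpha\xi$. The terms $\pm\langle\xi,Z^k-\zeta\rangle$ cancel on averaging. Writing $b^2=B_k/K$, we get

$$\tfrac12\sum_\pm W_2^2(\rho_{k\pm1},\nu^\pm)\le(1-2r\alpha+8\alpha^2)W^2+16D_k+bW+4b^2.$$

Consequently,

$$\tfrac12\sum_\pm\Psi_s(\rho_{k\pm1})\le H(\nu)+\frac{W^2}{2s}\big(1-2r\alpha+(s+8)\alpha^2\big)+\frac{8D_k}s+\frac{bW}{2s}+\frac{2b^2}s.$$

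Take $\alpha=r/(s+8)$. The bracket becomes $1-r^2/(s+8)\le1-1/(2s)$. Since $bW/(2s)\le W^2/(8s^2)+b^2/2$, the right side is at most

$$H(\nu)+\frac{W^2}{2s}\Big(1-\frac1{4s}\Big)+\frac{8D_k}s+b^2.$$

Average this with $\Psi_s(\rho_k)\le H(\nu)+W^2/(2s)$. Then use $\frac1s(1-\frac1{8s})\le\frac1{s+1/8}$ and minimize over $\nu$. $\square$

**Proposition D.6 (one stage).** If the stage at scale $s$ maps $\rho_0$ to $\rho'$, then $H(\rho')\le H(\rho_0)$ and

$$\Psi_s(\rho')\le\Psi_{4s}(\rho_0)+200\big(H(\rho_0)-H(\rho')\big).$$

*Proof.* Let $S_i$ be the random walk from $0$ with increments $-1,0,1$, taken with probabilities $\frac14,\frac12,\frac14$. Its law is $p_i(k)=4^{-i}\binom{2i}{i+k}$, so $N$ has the law of $|S_m|$. We need two estimates:

$$\sum_{i<m}p_i(k)\le2m\,p_m(k),\qquad\sum_{i<m}\Pr(|S_i|=k)\le8\sqrt m\,\Pr(N\ge k). \tag{8}$$

The first follows by induction from $(2i+1)p_i(k)\le(2i+2)p_{i+1}(k)$.

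For the second, symmetry shows that the walk hits $\pm k$ by time $m$ with probability at most $2\Pr(N\ge k)$. From that time on, its expected number of visits is at most $2\sum_{i<m}\max_jp_i(j)\le4\sqrt m$, because $p_i(j)\le(i+1)^{-1/2}$.

For $i=0,\dots,m-1$, apply Lemma D.5 at $k=|S_i|$ and scale $s+(m-i-1)/8$. Take expectations and telescope. Since $s+m/8=4s$,

$$\mathbb E\Psi_s(\rho_N)\le\Psi_{4s}(\rho_0)+\frac4s\sum_{i<m}\mathbb ED_{|S_i|}+\frac1{2K}\sum_{i<m}\mathbb EB_{|S_i|}.$$

By (8), the second term is at most $192\,\mathbb ED_N$. The third is at most

$$4\sum_{k\ge1}\Pr(N\ge k)B_k=4\,\mathbb E(E_0-E_N)\le4\,\mathbb ED_N.$$

Finally, $\rho'$ is the mixture of the laws $\rho_N$. Convexity gives $\Psi_s(\rho')\le\mathbb E\Psi_s(\rho_N)$ and $0\le\mathbb ED_N\le H(\rho_0)-H(\rho')$. $\square$

### D.2 Proof of Theorem 4.1

Suppose a cycle starts at $\rho$, reaches $\rho'$ after its stages, and ends at $\rho''$. Its first scale $s_0$ satisfies $4s_0\ge2(1+\lambda/\mu)$. Taking $\nu=\varpi$ and using (T) gives $\Psi_{4s_0}(\rho)\le H(\rho)/2$.

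Apply Lemma D.3 sixteen times, telescope Proposition D.6, and use $H(\rho'')\le H(\rho')$. This yields

$$H(\rho'')\le\Psi_{16}(\rho')\le\tfrac12H(\rho)+200\big(H(\rho)-H(\rho'')\big).$$

Hence $H(\rho'')\le\frac{401}{402}H(\rho)$.

By Lemma D.3 and (M), the divergence after the initial sweep is at most

$$\tfrac12\mathbb E_\varpi|\theta|^2\le\tfrac12(nd\lambda/\mu+d)\le nd\lambda/\mu.$$

The final local draw maps $\varpi$ to $\pi$, so it cannot increase the divergence.

A stage uses $\mathbb EN\le\sqrt{m/2}=O(\sqrt s)$ rounds and $2K\,\mathbb EN=O(s)$ calls per client. Summing over the geometric sequence of scales proves the cost bounds. $\square$

### D.3 Proof of Theorem 4.3

By (3), it suffices to prove the following with $p=nd$ and $\beta=2L$.

**Proposition D.7.** Let $G:\mathbb R^p\to\mathbb R$ be $\beta$-smooth, $\mu$-strongly convex and minimized at $0$, and let $0<\varepsilon\le1/2$. One can sample from the density proportional to $e^{-G}$ within total variation $\varepsilon$ using $O\big(\sqrt{\beta/\mu}\log\frac{p\beta}{\mu\varepsilon}\big)$ batches of gradients in expectation. Each batch has size $\mathrm{poly}(p,\beta/\mu,1/\varepsilon)$.

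*Proof.* Put $A=\log\frac{p\beta}{\mu\varepsilon}$ and $H_0=\frac p2\log(\beta/\mu)$. Below, "polynomial" means polynomial in $p$, $\beta/\mu$ and $1/\varepsilon$.

**The exact chain.** Run `RGS` with one client, loss $G$ and $\lambda=1/h$, where $h\le1/(24\beta)$. Start from $\theta\sim\mathcal N(0,(\beta^{-1}+h)I)$. By (4) and data processing, the initial divergence is at most $H_0$. By Section D.2, $O(A)$ cycles give error $\varepsilon/3$.

Let $Q$ count the steps and sweeps, including the final draw as one more sweep. Then $\mathbb EQ=O(A/\sqrt{\mu h})$, and the expected number of oracle calls is $O(A/(\mu h))$.

**Replacing the oracle.** Replace each call $R(y,h')$, where $h'\le h$, by a draw from $\mathcal N(y-h'\nabla G(y),h'I)$.

In the exact chain, write the answer as $x=y+\sqrt{h'}\,V$. With one client, the stationary law of $V$ is $\gamma$. Conditionally on all the run lengths, data processing gives $\mathrm{KL}(\mathrm{Law}\,V\|\gamma)\le H_0$. Hence $\mathbb E|V|^2\le2p+4H_0$, by (T).

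By (LS), the expected divergence of an exact call from its replacement is at most

$$\tfrac{h'}2\,\mathbb E|\nabla G(x)-\nabla G(y)|^2\le\beta^2h^2(p+2H_0).$$

By the chain rule, the divergence between the two runs is $O(\beta^2h(p+H_0)A/\mu)$. An inverse-polynomial choice of $\beta h$ makes their total variation distance at most $\varepsilon/3$. Since $N\le m$ in every stage, the number of calls is then always polynomially bounded.

**Computing the trajectory in batches.** Draw all run lengths and Gaussian variables in advance. The query points of the modified run solve

$$y_\tau=b_\tau-\sum_{\sigma<\tau}a_{\tau\sigma}\nabla G(y_\sigma), \tag{9}$$

where the scalars $a_{\tau\sigma}$ are known and $(b_\tau)$ is the trajectory with all gradients set to zero. Let $k(\tau)\le Q$ be the index of the step or sweep containing query $\tau$.

In a local update, a gradient enters the velocity with a coefficient of size at most $\sqrt h\sin\delta$. This coefficient never grows afterward. Each step adds $\sqrt h$ times the velocity to $\theta$, and a query point adds at most half as much again. Thus
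$$|a_{\tau\sigma}|\le h\sin\delta\,\big(k(\tau)-k(\sigma)+2\big),$$
where $\delta$ is the angle increment used at query $\sigma$. If $\sigma$ belongs to a sweep, then $|a_{\tau\sigma}|\le h$. Since $2K\sin\delta\le\pi/3$, both cases give

$$\sum_{\sigma:\ k(\tau)-k(\sigma)=j}|a_{\tau\sigma}|\le3h(j+1).$$

Put $q=1-\sqrt{6\beta h}\ge1/2$. In the norm $\max_\tau q^{k(\tau)}|y_\tau|$, the right side of (9) has Lipschitz constant at most

$$3\beta h\sum_{j\ge0}(j+1)q^j=\tfrac12.$$

Iterate (9) from zero, using one batch per iteration. After $t$ iterations, every query point has error at most $2^{1-t}q^{-Q}\max_\tau|b_\tau|$. This is at most $\varepsilon\sqrt h/3$ for

$$t=O\Big(Q\sqrt{\beta h}+\log\Big(2+\frac{\max_\tau|b_\tau|}{\varepsilon\sqrt h}\Big)\Big).$$

Given the run lengths, the vectors $b_\tau/\sqrt h$ are polynomially many centered Gaussians with polynomially bounded variances. By Jensen's inequality, $\mathbb Et=O(\sqrt{\beta/\mu}\,A)$.

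One more batch gives the final draw from $\mathcal N(y-h\nabla G(y),hI)$ at the approximate last query point, using fresh noise. The map $y\mapsto y-h\nabla G(y)$ is nonexpansive, so this changes the output law by at most $\varepsilon/3$ in total variation. The three errors sum to at most $\varepsilon$. $\square$

## E Related work

**Lower bounds.** The chain in Appendix B is adapted from [2], where it gives an optimization lower bound under a span assumption. Random rotations and flat regions, which remove that assumption, follow Woodworth and Srebro [11].

Chewi et al. [9] prove an $\Omega(\sqrt\kappa\log d)$ bound on the *total* number of queries for Gaussian targets. It cannot give Theorem 3.2, since one batch of $d$ gradients reveals a centered Gaussian completely. Zhou, Wang and Sugiyama [15] prove lower bounds on adaptive rounds at very high accuracy, whereas ours holds at constant accuracy. The testing argument in Appendix C is in the spirit of the stochastic-gradient bounds of [14].

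**Accelerated sampling.** The idea of speeding up Gibbs sampling by reflection goes back to Adler [16] and Neal [17]. The closest recent works are the ballistic Gibbs sampler for conditionally conjugate models [18] and the reflected proximal dynamics of Yuan, Guo and Chen [19]. We do not claim the idea of adding momentum to Gibbs or proximal sampling. Our contribution on this side is an exact scheme built from black-box local draws that attains the communication and local bounds together.

Square-root rates for underdamped Langevin dynamics are known in $L^2$ [20] and in entropy [21]. Lu's use of optimal transport in [21] motivated Lemma D.5. The local update resembles a denoising diffusion implicit step, with a posterior draw in place of the posterior mean. Lemma D.4 uses Marton's sequential coupling method. The random run length is modeled on the Carne–Varopoulos representation of powers by Chebyshev polynomials.

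**Parallel sampling.** Fixed-point iteration over trajectories is an established technique. For smooth targets, it gives round bounds that are polylogarithmic in $d$ and essentially linear in $\kappa$ [22, 23]. Proposition D.7 applies it to an accelerated chain and matches our lower bound in both parameters. In a different direction, [24] shows that $d^{o(1)}$ total queries suffice at condition number $2$. Whether the optimal number of rounds for (1) can be attained with one vector per client per round is not resolved here.
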